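\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{The Price of Not Splitting the Sample: Tight Bounds for Local Refinement in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample splitting turns any roughly correct community partition into an exact one, and $O(\log n)$ nodes need to be inspected to label each node. We determine what this costs when the initial partition may depend on the whole network. Consider two equal communities with edge probabilities $p>q$, expected degree $d$ between the exact recovery threshold and $n^{1/10}$, and an initial partition with at most $m$ errors. For a polynomially small failure probability, the number of nodes that must be inspected per label is, up to constant factors,
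\[
m^{2\log(1/\theta)/\log d}\,\log n,\qquad \theta=\frac{p-q}{p+q},
\]
for all $m$ from $1$ to a small constant times $n$. The lower bound covers all adaptive randomized rules, and a new algorithm attains it. For logarithmic degrees and $m=n^{1-o(1)}$, giving up sample splitting raises the cost from $\log n$ to $n^{(2\log(1/\theta)+o(1))/\log\log n}$.
\end{abstract}

\section{Introduction}
Many methods for exact recovery in stochastic block models have two stages. The first finds a partition that is correct on most nodes. The second relabels each node from the estimated labels around it. \citet{LZ} showed that the second stage can be \emph{generic}. If the nodes are split, so that the initial estimate is independent of the edges used for relabeling, then nothing about the initial algorithm matters except its number of errors. They observed that their cross clustering step also works well in practice without splitting, and posed the analysis of this self-cross clustering as an open problem.

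In this paper we ask how much of the generic guarantee survives without splitting. A single vote among neighbors is easy to defeat, because the errors may all be neighbors of one node. A better rule might vote repeatedly, look further away, or search adaptively for the errors. We measure a rule by the number of nodes it inspects to produce one label, and find the optimal cost up to a constant factor. With two communities, $m$ initial errors and expected degree $d$, dependence between the initial estimate and the network multiplies the cost by $m^{2\log(1/\theta)/\log d}$. In particular, under the accuracy assumption of \citet{LZ}, no rule of polylogarithmic cost has a generic guarantee at logarithmic degrees, however large the constant in front of $\log n$.

Other analyses of local refinement also create independence, by splitting the edges \citep{ABH}, withholding groups of nodes \citep{MNS}, or leaving out one node at a time \citep{GMZZ}. Guarantees that allow an arbitrary dependent initializer use much more of the network. \citet{WLZS} reach the exact recovery threshold with $O(\log n/\log\log n)$ projected power iterations. \citet{Zhou} needs only one likelihood update, but applies it to rows reconstructed from an eigendecomposition of the whole network. These are upper bounds, and they leave open how much of the network a node has to see.

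Local algorithms with independently corrupted labels were studied by \citet{MX}. Clustering oracles for general clusterable graphs label most nodes in time about $n^{1/2}$ each \citep{GKLMS}, and can also make use of independently corrupted labels \citep{FKKLMW}. \citet{BMOT} count the total number of noisy neighborhood queries needed for exact recovery. The closest results to ours concern broadcasting on trees. \citet{EKPS} bound the information that a fixed set of vertices carries about the root, and \citet{HL} study when the root can be inferred after leaves are flipped adversarially. To our knowledge, no superlogarithmic lower bound on the cost of local refinement was known, and the optimal cost had not been identified.

\section{Background}\label{sec:background}
The $n$ nodes form $K$ communities of size $n/K$, with membership vector $g$. Given $g$, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent Bernoulli variables, with mean $p$ if $g_u=g_v$ and $q$ otherwise. Put
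\[
d=\frac nK\bigl(p+(K-1)q\bigr),\qquad \theta=\frac{p-q}{p+q},\qquad \lambda=\frac{p-q}{p+(K-1)q}.
\]
Our main case is $K=2$, where $\lambda=\theta$. For degrees of order $\log n$, the exact recovery threshold is $n(\sqrt p-\sqrt q)^2/K=\log n$, and it is attained in polynomial time \citep{ABH,HWX}.

Let $\hat g$ be an initial estimate with at most $m$ errors. If $m/n$ is small and $\hat g$ is independent of the edges at $v$, then only a small fraction of the neighbors of $v$ are mislabeled, and a vote among $O(\log n)$ of them recovers $g_v$. This is the mechanism of cross clustering. Without independence the errors can fill a ball around $v$ of radius about
\begin{equation}\label{eq:t}
t=\max\{1,\lfloor\log_d m\rfloor-6\}.
\end{equation}
For $K=2$, a label at distance $t$ has correlation about $\theta^t$ with $g_v$, which suggests that $\theta^{-2t}\log n$ such labels are needed. The difficulty in proving this is that the ball may contain $n^{1-o(1)}$ nodes. It is then far from a tree. A rule can find cycles in it, or enter it from outside, so the location of the errors could itself reveal something about $g_v$.

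Attaining this cost also takes care. An average of the labels at distance $t$ is cancelled by flipping a fraction of order $\theta^t$ of them \citep[compare][]{HL}, so these labels must first be cleaned. We use recursive voting \citep[compare][]{Mossel}. Let $\mathsf{Vote}(u,0)=\hat g_u$, and let $\mathsf{Vote}(u,j)$ be the plurality of $r$ independent calls $\mathsf{Vote}(u',j-1)$, each at a uniformly random neighbor $u'$ of $u$. Represent the labels by unit vectors $e(1),\dots,e(K)$ with pairwise inner products $-1/(K-1)$. For $K=2$ these are $\pm1$. Define
\[
V_j(u)=e\bigl(\text{plurality of $r'j+1$ independent calls }\mathsf{Vote}(u,j)\bigr),\qquad V_{-1}(u)=0.
\]
Ties are always broken at random.

Cleaning every label deeply is too expensive. Algorithm 1 therefore uses the multilevel Monte Carlo method \citep{Giles}, in which deep corrections are rarely nonzero and are estimated from few samples. It also uses a branching walk, so that reaching distance $t$ takes $O(1)$ steps per label.

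\begin{center}
\fbox{\parbox{5.3in}{
\begin{center}{\sf Algorithm 1: Multilevel Estimate (MultiEst)}\end{center}
\textbf{Input:} a node $u$ and a neighbor $v$ of $u$.
\begin{enumerate}
\item Place $n_0=\lceil C_0\lambda^{-2t}2^{-\lfloor t/\ell\rfloor}\rceil$ walkers at $u$. At steps $s=1,\dots,t$, each walker moves to a uniformly random neighbor other than the node it came from (other than $v$ if $s=1$), and stays put if there is none. When $\ell$ divides $s$, each walker is then duplicated.
\item Let $w_1,\dots,w_N$ be the final positions. Set $\chi_i=1$ if walker $i$ followed a self-avoiding path of length $t$ and the product of its numbers of choices is at least $d^{t-1}$. Otherwise set $\chi_i=0$.
\item Let $J$ be the least integer with $\beta^{2J}\le1/N$. For $0\le j\le J$, let $Y_j$ be the average of $\lceil\beta^jN\rceil$ independent copies of $\chi_i\,(V_j(w_i)-V_{j-1}(w_i))$, with $i$ uniform on $[N]$.
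\item Output the $k$ maximizing $\langle Y,e(k)\rangle$, where $Y=Y_0+\dots+Y_J$.
\end{enumerate}}}
\end{center}

\begin{center}
\fbox{\parbox{5.3in}{
\begin{center}{\sf Algorithm 2: Refinement Without Splitting (LocalRefine)}\end{center}
\textbf{Input:} a node $v$.
\begin{enumerate}
\item Choose $\min\{\deg(v),M\}$ distinct neighbors $u$ of $v$ uniformly at random.
\item Output the plurality of the independent runs $\mathsf{MultiEst}(u,v)$.
\end{enumerate}}}
\end{center}

The constants $r,r',\beta,\ell,C_0$ and the number $M=O(\log n)$ are fixed in Section~\ref{sec:upper}.

\section{Main results for two communities}\label{sec:main}
\paragraph{Terminology}
Errors are counted after the best permutation of the labels. An \emph{$m$-initializer} is a random vector $\hat g\in[K]^n$ that always has at most $m$ errors. Its joint distribution with $(A,g)$ is otherwise arbitrary. A \emph{probe} of a node $u$ returns $\hat g_u$ and the set of all neighbors of $u$. The following is a version of the local computation model of \citet{RTVX}.

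\begin{definition}[Local rule]
A \emph{$Q$-local rule} is a randomized algorithm that, given a node $v$, probes at most $Q$ nodes and outputs a label for $v$. It may choose the probes adaptively, anywhere in the network, and it may know $n,K,p,q,m$. Runs at different nodes may share random coins, which are independent of $(A,g,\hat g)$. The rule \emph{fails} if its $n$ outputs do not equal $g$ up to a permutation of the labels.
\end{definition}

We work under three conditions.
\begin{enumerate}
\item[(B1)] $K\ge2$ and the ratio $p/q\in(1,\infty)$ are fixed, and $g$ is uniform among balanced membership vectors.
\item[(B2)] $n(\sqrt p-\sqrt q)^2/K\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, and $d\le n^{1/10}$.
\item[(B3)] $1\le m\le\epsilon_0n$, where $\epsilon_0>0$ is the constant of Lemma~\ref{lem:graph}.
\end{enumerate}
Condition B2 implies $d\ge\log n$. Constants may depend on $K$, $p/q$ and $\epsilon$, and all statements are for large $n$. Write
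\[
\Lambda(x)=m^{2\log(1/x)/\log d}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K=2$ and assume B1--B3. There is an $m$-initializer on which every $Q$-local rule, $Q\ge1$, fails with probability at least
\[
\max\Bigl\{\frac12-C\sqrt{Q/\Lambda(\theta)},\ \frac14e^{-CQ/\Lambda(\theta)}\Bigr\}-n^{-1/10}.
\]
\end{theorem}

\begin{theorem}[Accuracy and cost of \textsf{LocalRefine}]\label{thm:upper}
Let $K=2$ and assume B1--B3. Algorithm 2 makes at most $C\Lambda(\theta)\log n$ probes. On every $m$-initializer it fails with probability $O(n^{-\epsilon/2}+n^{-1})$.
\end{theorem}

Fix $0<\kappa<\min\{\epsilon/2,1\}$. Let $Q^*(m)$ be the least $Q$ for which some $Q$-local rule fails with probability at most $n^{-\kappa}$ on every $m$-initializer.

\begin{corollary}[The price of not splitting]\label{cor:main}
For $K=2$, under B1--B3 and with constants that also depend on $\kappa$,
\[
Q^*(m)\asymp m^{2\log(1/\theta)/\log d}\,\log n .
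\]
\end{corollary}

Thus the cost $O(\log n)$ available with splitting can be kept if and only if $m\le d^{O(1)}$. Assumption A3 of \citet{LZ} allows $m=n/f(d)$ for any $f\to\infty$, and their example of spectral clustering has linear $f$. When $d\asymp\log n$ and $f$ grows at most polynomially,
\[
Q^*(m)=n^{(2\log(1/\theta)+o(1))/\log\log n}.
\]
In this regime any rule of polylogarithmic cost fails with probability at least $1/2-o(1)$. This includes any bounded number of rounds of self-cross clustering decoded by majority vote.

The hard initializer can be computed from $A$ alone. It gives label 1 to all nodes at distance less than $t$ from node 1 and is correct elsewhere. To produce it, run an exact recovery algorithm, number the recovered communities in a random order, and overwrite the ball. The law of $(A,g)$ is invariant under relabeling, so the error guarantee and Theorem~\ref{thm:lower} hold for this algorithm up to the probability that its first step fails. For $d\ge C\log n$, that probability is $O(n^{-1})$ with the method of \citet{LZ}. The resulting algorithm therefore satisfies their Assumption A3.

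\section{Extension to more communities}
Both arguments apply to any fixed number of communities, but the two exponents no longer agree.

\begin{theorem}[General $K$]\label{thm:K}
Assume B1--B3. Theorem~\ref{thm:lower} holds with $1-1/K$ and $1/(2K)$ in place of $1/2$ and $1/4$. Theorem~\ref{thm:upper} holds with $\Lambda(\lambda)$ in place of $\Lambda(\theta)$. Consequently
\[
c\,\Lambda(\theta)\log n\le Q^*(m)\le C\,\Lambda(\lambda)\log n .
\]
\end{theorem}

So for $d\asymp\log n$ and $m=n^{1-o(1)}$, the cost is $n^{\Theta(1/\log\log n)}$ for every $K$. The lower bound also limits generic guarantees over the general and degree corrected classes of \citet{LZ}, since both contain our model.

\section{Discussion}
\paragraph{Scope of the lower bound.}
Theorem~\ref{thm:lower} concerns guarantees that use only the number of initial errors. It does not say that self-cross clustering performs badly after a particular method such as spectral clustering. It does say that an analysis of a cheap local rule must use some further property of that method. Global computations, such as an eigendecomposition or a spanning tree on all nodes, probe the whole network and are not restricted by the theorem.

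\paragraph{Open problems.}
For $K\ge3$ we do not know the right constant in the exponent. Nonlinear or adaptive estimators on the tree may improve on the average used in Algorithm 1. It would also be interesting to find the cost for a general connectivity matrix, where degrees can separate some communities without any initial estimate.

\section{Proof of main results}
We prove everything for general $K$, which gives Theorem~\ref{thm:K} as well. From \eqref{eq:t} and B2,
\begin{equation}\label{eq:facts}
d^{t+6}\le n,\qquad m\le d^{t+7},\qquad t=o(d),\qquad x^{-2t}\asymp\Lambda(x)=n^{o(1)}\ \ (x=\theta,\lambda).
\end{equation}

We generate the network from Poisson lists, following \citet{NR}. Let $p'=-\log(1-p)$ and $q'=-\log(1-q)$, and define $d',\theta',\lambda'$ from $p',q'$. Then $d'\ge d$, and the powers of $d',\theta',\lambda'$ up to order $2t$ agree with those of $d,\theta,\lambda$ within a factor $1+o(1)$. Given $g$, each node $u$ has an independent \emph{list} of $\mathrm{Poisson}(d')$ independent entries. An entry equals $w$ with probability $p'/d'$ if $g_w=g_u$ and $q'/d'$ otherwise. Both are at most $K/n$.

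We \emph{open} the lists one at a time, and join $u$ to the entries of its list, other than $u$, that have not yet been opened. The multiplicities in a list are independent Poisson variables with means $p'$ or $q'$. Hence this produces the block model exactly, provided that the choice of the next node does not depend on unopened lists.

A \emph{broadcast} on a rooted tree is a random labeling $\xi$ in which each child independently takes its parent's label with probability $p'/(p'+(K-1)q')$ and each other label with probability $q'/(p'+(K-1)q')$. Call this transition matrix $P$. Elements of trees are called vertices, and $|x|$ is the depth of $x$.

\begin{proof}[Proof of Corollary~\ref{cor:main} and of the last claim of Theorem~\ref{thm:K}]
The upper bound is immediate from Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, a failure probability of at most $n^{-\kappa}$ forces $e^{-CQ/\Lambda(\theta)}\le2K(n^{-\kappa}+n^{-1/10})$.
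\end{proof}

\subsection{Proofs for the lower bound}
Let $I$ be the set of nodes at distance less than $t$ from node 1. If $|I|\le m$, let $\hat g=1$ on $I$ and $\hat g=g$ elsewhere. If $|I|>m$, let $\hat g=g$.

We reduce to a problem on a known tree that carries a broadcast with a uniform root label. A \emph{reader} is a randomized procedure that adaptively reads the labels of vertices other than the root, and then guesses the root label. Its \emph{cost} is the sum of $\theta^{2|x|}$ over the vertices $x$ that it reads.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound is negative if $Q>n^{1/10}$, so assume $Q\le n^{1/10}$. Let $F$ be the failure probability of the rule. Lemma~\ref{lem:sim} gives a reader that errs with probability at most $F+n^{-1/10}$. Let $\PP_k$ be the law of its coins and observations when the root label is $k$. By Lemmas~\ref{lem:info} and~\ref{lem:sim}, $\mathrm{KL}(\PP_k\|\PP_l)\le D:=CQ\theta^{2t}$ for all $k,l$.

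By Pinsker's inequality the guess is correct with probability at most $1/K+\sqrt{D/2}$. By the Bretagnolle--Huber inequality, $\PP_1(\text{guess}\ne1)+\PP_2(\text{guess}=1)\ge e^{-D}/2$, so the guess is wrong with probability at least $e^{-D}/(2K)$. Now use \eqref{eq:facts}.
\end{proof}

The next lemma is an adaptive form of the bound of \citet{EKPS}. The underlying principle, that conditioning cannot strengthen correlation along a path, appears for the Ising model in \citet{BKMP}.

\begin{lemma}[Information per unit cost]\label{lem:info}
Every reader satisfies $\mathrm{KL}(\PP_k\|\PP_l)\le C\,\EE_k[\mathrm{cost}]$.
\end{lemma}

\begin{proof}
For a positive matrix $R$, let $\Delta(R)=\max\log\frac{R_{ki}R_{lj}}{R_{kj}R_{li}}$. Birkhoff's theorem says that $\tau(R)=\tanh(\Delta(R)/4)$ is submultiplicative \citep[Chapter 3]{Seneta}. Scaling the columns does not change $\tau$, and $\tau(P)=\theta'$.

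Fix the coins and the past observations, and suppose that $x$, of depth $s$, is read next. If a vertex on the path from the root to $x$ has already been read, the conditional law of $\xi_x$ does not depend on the root label. Otherwise, given root label $k$, it is proportional to row $k$ of $R=PD_1PD_2\cdots PD_s$. Here $D_i$ is the positive diagonal matrix of likelihoods of the observations in the subtrees hanging off the $i$th vertex of the path. Thus $\Delta(R)\le4\operatorname{artanh}(\theta'^s)$.

Let $\mu_k,\mu_l$ be two normalized rows of $R$. The function $f=\log(\mu_l/\mu_k)$ takes values in an interval of length $\Delta(R)$. Hoeffding's lemma gives $0=\log\EE_{\mu_k}e^f\le\EE_{\mu_k}f+\Delta(R)^2/8$. Hence
\[
\mathrm{KL}(\mu_k\|\mu_l)\le2\operatorname{artanh}^2(\theta'^s)\le C\theta^{2s}.
\]
The chain rule completes the proof.
\end{proof}

\begin{lemma}[Simulation on a tree]\label{lem:sim}
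Suppose that a $Q$-local rule with $1\le Q\le n^{1/10}$ fails on $\hat g$ with probability $F$. Then on some tree there is a reader that errs with probability at most $F+n^{-1/10}$, and whose expected cost given any labeling $\xi$ is at most $CQ\theta^{2t}$.
\end{lemma}

\begin{proof}
\emph{Step 1: building the network from a tree.}
Identify the nodes with \emph{sites} $(a,k)\in[n/K]\times[K]$. Here $k$ is the community and $a$ is called the \emph{slot}. The names $1,\dots,n$ seen by the rule are assigned to the sites by a uniformly random bijection.

Let $T$ be a Galton--Watson tree with $\mathrm{Poisson}(d')$ offspring, cut at depth $t$, with breadth-first order $\prec$ and broadcast $\xi$. Give its vertices independent uniform slots $a_x$ and put $\phi(x)=(a_x,\xi_x)$. The site of the root is named 1. The root is \emph{live}. Another vertex $x$ is live if its parent is live and $\phi(x)\ne\phi(z)$ for all live $z\prec x$. A live vertex of depth less than $t$ is \emph{inner}.

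Open the sites $\phi(x)$ of the inner vertices in the order $\prec$, using the images of the children of $x$ as the list of $\phi(x)$. These lists have the required law, and the procedure is a breadth-first search from node 1. So $I=\{\phi(x):x\text{ inner}\}$. The other sites have independent lists, which we open in the order in which they are probed. This construction is exact, and the slots are independent of $(T,\xi)$.

Call $T$ \emph{regular} if it has at most $d^{s+1}$ vertices at each depth $s$ and no vertex has more than $11d$ children. We have $\PP(\mathrm{Poisson}(d')\ge10d')\le n^{-6}$. If generation $s\ge1$ has at most $10sd'^s$ vertices, the Chernoff bound shows that the next has more than $10(s+1)d'^{s+1}$ with probability at most $\exp(-10d'^{s+1}/(3s))\le n^{-3}$. Since $t=o(d)$, the tree is regular with probability $1-O(n^{-1})$. For regular $T$ we have $|I|\le m$, because $|I|=1$ if $t=1$ and $|I|\le2d^t\le m$ otherwise. By \eqref{eq:facts} we also have
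\begin{equation}\label{eq:small}
\frac{|T|}{n}\le2d^{-5},\qquad \frac1n\sum_{y\in T}\theta^{2|y|}\le2d^{-5}\theta^{2t}.
\end{equation}
Fix a regular $T$. The reader generates the slots, names and remaining lists from its own coins, as they are needed.

\emph{Step 2: two operations.}
A vertex is \emph{exposed} once its slot has been revealed. Each slot is \emph{unused}, \emph{thin} or \emph{full}, and initially all are unused. To \emph{fill} a slot is to expose all vertices with that slot, read their labels, and declare the slot full.
\begin{itemize}
\item $\mathsf{Expose}(x)$, for an unexposed vertex $x$: reveal $a_x$, and abort unless it is unused. If no other vertex of depth at most $|x|+1$ has this slot, declare it thin and read nothing. Otherwise fill it.
\item $\mathsf{Draw}(k)$: choose a uniform slot $a$, and abort unless it is unused. Fill it and return the site $(a,k)$.
\end{itemize}
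After an operation, the reader applies $\mathsf{Expose}$ to unexposed parents of exposed vertices until none is left. It begins with $\mathsf{Expose}(\text{root})$, and aborts without reading if that slot is not thin. Thus the root is never read. It also aborts when the number of operations reaches $n^{1/3}$. After an abort it guesses arbitrarily.

As long as there is no abort, a thin slot contains one exposed vertex and no drawn site, and all labels in a full slot are known. So the reader knows which exposed vertices and drawn sites represent the same site. Moreover, if $x$ is exposed, then so are its ancestors and all $z$ with $a_z=a_x$ and $|z|\le|x|+1$. By induction along $\prec$, the reader knows which exposed vertices are live. In particular it knows whether any given site in a full slot belongs to $I$.

\emph{Step 3: answering probes.}
The reader obtains reference sites from $\mathsf{Draw}(1),\dots,\mathsf{Draw}(K)$. It runs the rule at these sites and at node 1, which takes at most $(K+1)Q$ probes. It guesses the $k$ whose reference site receives the same output as node 1. The guess is correct unless the rule fails or the reader aborts.

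A site receives a uniformly random unissued name when it is first shown to the rule. If the rule probes an unissued name, the reader assigns it the site $\mathsf{Draw}(k)$ with $k$ uniform. This is the first trial of rejection sampling from the unnamed sites, and it is accepted unless the reader aborts. Repeated probes receive the same answer. In the answers below, a site shown in a thin slot is represented either by a live vertex, or by a child of an inner vertex with no earlier vertex in its slot, which is also live. Such a site is in $I$ exactly when this vertex has depth less than $t$. So the reader can tell which of the following cases applies to a probed site $w$.

Suppose $w=\phi(x)$ with $x$ inner. Then $\hat g_w=1$. The reader exposes the unexposed children of $x$. The neighbors of $w$ are
\begin{itemize}
\item the sites $\phi(z)$, where $z\prec x$ is inner and has a child $y$ with $\phi(y)=w$;
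\item the sites $\phi(y)$, where $y$ is a child of $x$ and $\phi(y)\ne\phi(z)$ for all inner $z\preceq x$.
\end{itemize}
In the first item $|y|\le|x|+1$, and in the second $|z|<|y|$. By Step 2 the reader can determine both sets.

Suppose $w\notin I$. If its slot is thin, its vertex has depth $t$, and so it is the only vertex of $T$ in that slot. The reader reads its label, at cost $\theta^{2t}$, and declares the slot full. In either case $\hat g_w=g_w$ is now known. The reader generates the length of the list of $w$ and the labels of its entries, and calls $\mathsf{Draw}$ once for each entry. The neighbors of $w$ are
\begin{itemize}
\item the sites $\phi(z)$, where $z$ is inner and has a child $y$ with $\phi(y)=w$;
\item the previously opened sites outside $I$ whose lists contain $w$;
\item the new entries that are not in $I$.
\end{itemize}
All of these are known. Thus, until an abort, the rule receives exactly the answers of the network in Step 1.

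\emph{Step 4: cost and probability of aborting.}
Condition on $\xi$. Given the history before an operation, the slots of the unexposed vertices are independent, and each is uniform on a set containing all unused slots. There are at least $n/(2K)$ unused slots, so an unexposed vertex has any given slot with probability at most $2K/n$.

Call a vertex \emph{extra} if it is exposed by a fill and is not the argument of $\mathsf{Expose}$. By \eqref{eq:small}, an operation creates at most $4Kd^{-5}$ extra vertices in conditional expectation. The argument $x$ of $\mathsf{Expose}$ is read only if there is an extra vertex $y$ with $|y|\le|x|+1$, and then $\theta^{2|x|}\le\theta^{2|y|-2}$. So the conditional expected cost of an operation is at most
\[
(1+\theta^{-2})\frac{2K}{n}\sum_{y\in T}\theta^{2|y|}\le Cd^{-5}\theta^{2t}.
\]
Let $L$ be the total number of operations, which is bounded. A probe directly causes at most $12d$ operations in expectation. Apart from these and the $K+1$ initial ones, each operation exposes one of the at most $t$ ancestors of an extra vertex. Hence
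\[
\EE L\le(K+1)(1+12dQ)+4Ktd^{-5}\,\EE L,
\]
and so $\EE L\le CdQ$. The expected cost is at most $(K+1)Q\theta^{2t}+Cd^{-5}\theta^{2t}\,\EE L\le CQ\theta^{2t}$.

The root's slot fails to be thin with probability $O(d/n)$. Some operation meets a used slot with probability $O(n^{2/3}/n)$. The cap on $L$ is reached with probability at most $CdQn^{-1/3}=O(n^{-2/15})$. Averaged over regular trees, the reader therefore errs with probability at most $F+O(n^{-2/15})$. Some regular tree does at least as well as the average.
\end{proof}

\subsection{Proofs for the upper bound}\label{sec:upper}
Let $\delta\in(0,1)$ be the constant and $\mathcal G$ the event of Lemma~\ref{lem:graph} below. Choose constants in the following order:
\begin{itemize}
\item an integer $r$ with $Ke^{-r\delta^2/8}\le\delta/8$, and $\beta=1/(2r+2)$;
\item integers $r'$ and $\ell$ with $e^{-r'/4}\le\beta^2$ and $\lambda^\ell\le1/2$;
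\item $\eta>0$ with $(2\eta^{\delta/16})^{\delta}\le e^{-3}$;
\item $C_0\ge\beta^{-2}$, large enough for Lemmas~\ref{lem:walk} and~\ref{lem:multi}.
\end{itemize}
Put $M=\lceil24\delta^{-2}\log n\rceil$. After step $s$ of a run of Algorithm 1 there are $n_s=n_02^{\lfloor s/\ell\rfloor}$ walkers, and $C_0\lambda^{-2t}\le N=n_t\le2C_0\lambda^{-2t}$. The algorithms treat all labels alike, so we may assume that the best permutation for $\hat g$ is the identity.

For a run started at $u$, write
\[
\bar\chi=\frac1N\sum_i\chi_i,\qquad Z=\frac1N\sum_i\chi_i\,e(g_{w_i}).
\]
The run has a \emph{good walk} if $\bar\chi\ge1/2$ and $\|Z-\bar\chi\lambda^te(g_u)\|\le\lambda^t/8$. It has a \emph{good estimate} if $\|Y-Z\|\le\lambda^t/8$. The first property does not involve $\hat g$, so we can study it using the randomness of the network. The second is studied with the network and $\hat g$ held fixed.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
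The walkers of a run make at most $\sum_{s<t}n_s\le2\ell N$ probes. A call $\mathsf{Vote}(u,j)$ makes at most $(r+1)^j$. Since $\beta^JN\ge\beta\sqrt N\ge1$, step 3 makes at most
\[
\sum_{j\ge0}2\beta^jN\cdot2(r'j+1)(r+1)^j=O(N)
\]
probes. The total for Algorithm 2 is $O(MN)=O(\Lambda(\lambda)\log n)$.

A run with a good walk and a good estimate outputs $g_u$, because for $k\ne g_u$,
\[
\langle Y,e(g_u)-e(k)\rangle\ge\frac{\lambda^t}{2}\cdot\frac K{K-1}-2\cdot\frac{\lambda^t}{4}>0 .
\]
Fix $v$ and let $M'=\min\{\deg(v),M\}$. On $\mathcal G$ we have $M'\ge\delta\log n$, and for every such $M'$,
\begin{equation}\label{eq:bin}
\PP\bigl(\mathrm{Bin}(M',\eta)\ge\delta M'/16\bigr)\le(2\eta^{\delta/16})^{M'}\le n^{-3}.
\end{equation}

\emph{The chosen neighbors.} On $\mathcal G$, Hoeffding's inequality for sampling without replacement shows that, with probability at least $1-Kn^{-3}$, community $g_v$ outnumbers each other community among the chosen neighbors by at least $\delta M'/2$.

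\emph{The estimates.} Condition on $(A,g,\hat g)$ with $\mathcal G$ holding, and on the chosen neighbors. The runs are then independent. By Lemma~\ref{lem:multi} and \eqref{eq:bin}, at most $\delta M'/16$ of them lack a good estimate, except with probability $n^{-3}$.

\emph{The walks.} Now condition only on $g$. Open the list of $v$, choose the neighbors, and suppose that $M'\ge\delta\log n$. Examine the runs one after another, opening lists as the walkers need them. A list entry is a \emph{repeat} if it equals $v$ or an earlier entry. Stop examining a run as soon as it opens a list containing a repeat, and skip a run whose starting node has occurred as a repeat. Call these runs \emph{lost}.

At most $1+2\ell NM=n^{o(1)}$ lists are opened. With probability $1-O(n^{-3})$ they contain at most $n^{1/5}$ entries in all. The probability of four or more repeats among the first $n^{1/5}$ entries is at most $(2Kn^{2/5}/n)^4=O(n^{-12/5})$. Each repeat loses at most two runs, so outside these events at most six runs are lost.

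Given the past, a run that is not skipped can be coupled with a run on a Galton--Watson tree carrying a broadcast, so that the two agree unless a repeat occurs. By Lemma~\ref{lem:walk}, the conditional probability that it is not lost and lacks a good walk is at most $\eta$. By \eqref{eq:bin} there are at most $\delta M'/16$ such runs, except with probability $n^{-3}$.

On $\mathcal G$, outside an event of probability $O(n^{-2})$, the number of wrong runs is therefore at most $6+\delta M'/8<\delta M'/4$. The plurality is then $g_v$. A union bound over $v$ and Lemma~\ref{lem:graph} finish the proof.
\end{proof}

\begin{lemma}[Branching walk]\label{lem:walk}
Run steps 1 and 2 of Algorithm 1 from the root of a $\mathrm{Poisson}(d')$ Galton--Watson tree, labeled by a broadcast with any fixed root label. If $C_0$ is large enough, the walk is good with probability at least $1-\eta$.
\end{lemma}

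\begin{proof}
Let $D\sim\mathrm{Poisson}(d')$. For $D\ge1$ we have $\frac1D\le\frac1{D+1}+\frac3{(D+1)(D+2)}$, so $\EE[D^{-1};D\ge1]\le(1+3/d)/d$. Until a walker is stuck, its numbers of choices are independent copies of $D$. Markov's inequality gives
\[
\PP(\chi_i=0)\le te^{-d}+d^{-1}(1+3/d)^t=o(1).
\]
Hence $\bar\chi\ge1/2$ with probability $1-o(1)$.

The tree and the paths are independent of the labels. Given the tree and the paths, $Z$ has mean $\bar\chi\lambda'^te(k)$, where $k$ is the root label. For two vertices of depth $t$ whose last common ancestor has depth $s$, the centered label vectors have expected inner product $\lambda'^{2(t-s)}-\lambda'^{2t}\ge0$. Therefore
\[
\EE\|Z-\bar\chi\lambda'^te(k)\|^2\le\lambda'^{2t}\bigl(\EE\lambda'^{-2S'}-1\bigr),
\]
where $S'$ is the depth of the last common vertex of two final walkers chosen independently and uniformly.

Let $S$ be the number of steps that these two made as a single walker. For $1\le s\le t$ we have $\PP(S\ge s)=1/n_{s-1}\le4\lambda^{s-t}/N$, so
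\[
\EE\lambda^{-2S}\le1+\frac4N\sum_{s=1}^t\lambda^{-s-t}\le1+\frac4{C_0(1-\lambda)}.
\]
Two distinct walkers at the same vertex move to the same child with probability at most $2/d$. So $\PP(S'\ge S+i\mid S)\le(2/d)^i$, and $\EE\lambda'^{-2S'}\le(1+o(1))\EE\lambda^{-2S}$. The mean squared deviation is thus at most $(C/C_0+o(1))\lambda^{2t}$. Chebyshev's inequality and $\lambda'^t=(1+o(1))\lambda^t$ give the claim.
\end{proof}

\begin{lemma}[Multilevel cleaning]\label{lem:multi}
Fix $(A,g)$ in $\mathcal G$, any $\hat g$ with at most $m$ errors, and any edge $uv$. If $C_0$ is large enough, $\mathsf{MultiEst}(u,v)$ has a good estimate with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $E_0$ be the set of errors and $E_j=\Gamma(E_{j-1})$, with $\Gamma$ as in Lemma~\ref{lem:graph}. Then $|E_j|\le md^{-j/2}$.

We claim that for $w\notin E_j$, $\mathsf{Vote}(w,j)$ is wrong with probability at most $\delta/8$. This is clear for $j=0$. For $j\ge1$, by induction, each of the $r$ votes differs from the true label of the sampled neighbor with probability at most $\delta/8+\delta/8$. By Lemma~\ref{lem:graph}(i), a vote is then more likely to be $g_w$ than any other given label, by at least $\delta/2$. Hoeffding's inequality and the choice of $r$ prove the claim. A second application gives $\PP(V_j(w)\ne e(g_w))\le e^{-r'j/4}\le\beta^{2j}$ for $w\notin E_j$.

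A walker follows any given path with $\chi_i=1$ with probability at most $d^{1-t}$. By Lemma~\ref{lem:graph}(iii) and \eqref{eq:facts},
\[
\PP(\chi_i=1,\ w_i\in E_j)\le|E_j|\,d^{4-t}\le d^{11-j/2}.
\]
For $j\ge44$ this is at most $d^{-j/4}\le\beta^{2j}$. Define
\[
\rho_j=\frac1N\sum_i\chi_i\,\PP\bigl(V_j(w_i)\ne e(g_{w_i})\mid w_i\bigr)\in[0,1].
\]
It follows that $\EE\rho_j\le C\beta^{2j}$ for all $j\ge0$, with $C=2\beta^{-88}$.

Given the walk, the means of the $Y_j$ telescope, so the mean of $Y$ is within $2\rho_J$ of $Z$. The samples are independent. Their second moments are at most $1$ at level $0$ and at most $4(\rho_j+\rho_{j-1})$ at level $j\ge1$. Hence
\[
\EE\|Y-Z\|^2\le4\,\EE\rho_J+\frac1N+\sum_{j=1}^J\frac{4\,\EE(\rho_j+\rho_{j-1})}{\beta^jN}\le\frac{C'}N\le\frac{C'}{C_0}\lambda^{2t},
\]
where $C'$ does not depend on $C_0$. Markov's inequality completes the proof.
\end{proof}

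It remains to establish the properties of the network that were used.

\begin{lemma}[Margins, expansion and path counts]\label{lem:graph}
Under B1 and B2 there are constants $\delta,\epsilon_0\in(0,1)$ and an event $\mathcal G$ of probability $1-O(n^{-\epsilon/2}+n^{-1})$ on which the following hold.
\begin{enumerate}
\item[(i)] Every node $u$ has degree at least $\delta d$, and has at least $\delta\deg(u)$ more neighbors in its own community than in any other.
\item[(ii)] Let $\Gamma(S)$ be the set of nodes with more than a fraction $\delta/8$ of their neighbors in $S$. If $|S|\le\epsilon_0n$, then $|\Gamma(S)|\le|S|/\sqrt d$.
\item[(iii)] Any two nodes are joined by at most $d^3$ self-avoiding paths of length $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $g$. The first two parts are standard.

(i) Put $H=n(\sqrt p-\sqrt q)^2/K$, a constant multiple of $d$, and $s=\frac12\log(p/q)$. For independent $X\sim\mathrm{Bin}(n/K-1,p)$ and $X'\sim\mathrm{Bin}(n/K,q)$,
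\[
\PP(X-X'\le6\delta d)\le e^{6s\delta d}\,\EE e^{-s(X-X')}\le e^{6s\delta d+1-H}=O(n^{-1-\epsilon/2})
\]
if $\delta$ is small. Also $\PP(\deg(u)>6d)\le2^{-6d}\le n^{-4}$. Take a union bound.

(ii) By \citet[Theorem 5.2]{LR}, a graph with independent edges of probability at most $p$, where $np\ge\log n$, satisfies $\|A-\EE A\|\le C\sqrt{np}$ with probability at least $1-n^{-1}$. Here $d\le np\le Kd$. Let $\epsilon_0=\delta^2/(16K)$. For $u\in\Gamma(S)$, part (i) gives $(A\mathbf 1_S)_u\ge\delta^2d/8$, while $(\EE A\,\mathbf 1_S)_u\le p|S|\le\delta^2d/16$. So $|\Gamma(S)|(\delta^2d/16)^2\le Cd|S|$, which implies the claim.

(iii) Fix $h\le t$ and nodes $u\ne w$. Let $U$ be the union of all self-avoiding paths of length at most $h$ between them. We build $U$ from the two nodes by adding \emph{ears}. Take a path with an edge that is not yet present, and add the segment containing that edge between two consecutive nodes that are already present. An ear has at most $h$ edges, all of them new.

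For each of the first $k$ ears there are at most $(kh+2)^2$ choices of endpoints. For an ear of length $s$ with given endpoints, the product of the edge probabilities, summed over the interior nodes, is at most $pd^{s-1}\le Kd^s/n$. So the probability that some pair needs $k$ or more ears is at most
\[
n^2\bigl[2K(kh+2)^2d^h/n\bigr]^k .
\]

First take $h=t$ and $k=\lceil\log n\rceil$. Then $kh+2\le d^2$, and by \eqref{eq:facts} the bound is at most $n^2(2K/d^2)^k\le n^{-1}$. Outside this event every such union has at most $d^2$ nodes.

Next take $h=\lceil t/2\rceil$ and $k=6$. Then $d^h\le\sqrt n\,d^{-5/2}$, the bracket is at most $n^{-1/2}$, and the bound is at most $n^{-1}$. Outside this event every such union has at most five ears, so its cycle space has dimension at most four. Two paths with the same endpoints differ by an element of the cycle space. Hence any pair is joined by at most $16$ paths of length at most $\lceil t/2\rceil$.

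For $t=1$ the claim is trivial. For $t\ge2$, a path is determined by its middle node and its two halves, so there are at most $16^2d^2\le d^3$ paths.
\end{proof}

\end{document}
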